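# The price of a non-smooth loss in output perturbation of convex risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Output perturbation makes a kernel learning algorithm private by randomizing its solution. The classical sensitivity bound is the same for all Lipschitz losses, which suggests that smoothness of the loss is irrelevant. We show that it does matter under pure differential privacy. For kernels with covering exponent $1<p<2$, we determine the worst-case uniform error of the best output perturbation, up to constants, in terms of the loss, the sample size $m$, and the regularization and privacy parameters. The error is $O(1/m)$ exactly when the loss has a Lipschitz derivative, and has order $m^{-2/(1+p)}$ for the hinge and pinball losses. For $p<1$ the loss has no effect on the rate.

**Keywords:** differential privacy; convex risk minimization; output perturbation; non-differentiable loss; covering number

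## 1 Introduction

Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m\in(X\times Y)^m$, regularized empirical risk minimization (ERM) in a reproducing kernel Hilbert space $\mathcal H_K$ returns

$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\frac1m\sum_{i=1}^mL(f(x_i),y_i)+\lambda\|f\|_K^2.\tag{1}$$

The simplest route to differential privacy (Dwork *et al.* 2006 [1]) is to solve (1) and then randomize the solution.

**Definition 1** A random algorithm $\mathcal A$ with values in $C(X)$ is $\epsilon$-differentially private if $\Pr\{\mathcal A(\mathbf z)\in\mathcal O\}\le e^\epsilon\Pr\{\mathcal A(\bar{\mathbf z})\in\mathcal O\}$ for all Borel sets $\mathcal O$ and all samples $\mathbf z,\bar{\mathbf z}$ differing in one point. It is an *output perturbation* if $\mathcal A(\mathbf z)=\mathcal M(f_{\mathbf z})$, where the random map $\mathcal M$ may depend on $K,L,m,\lambda,\epsilon$ but not otherwise on the sample. We write

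$$\mathrm{Err}=\inf_{\mathcal M}\sup_{\mathbf z}\mathbb E\|\mathcal M(f_{\mathbf z})-f_{\mathbf z}\|_\infty,$$

with the infimum over $\epsilon$-differentially private output perturbations.

Chaudhuri *et al.* 2011 [2] analyzed output perturbation for differentiable losses. Nie and Wang 2017 [3] argued that differentiability can be dropped, since the $O(1/(\lambda m))$ stability of (1), which goes back to Bousquet and Elisseeff 2002 [4], needs only a Lipschitz loss. Their algorithm adds one Laplace number to $f_{\mathbf z}$. This protects a single evaluation, but not the function, because it reveals every difference $f_{\mathbf z}(x)-f_{\mathbf z}(x')$ exactly. Their thesis therefore leaves a question: *when the whole function is released by the best possible output perturbation, does a non-smooth loss cost anything?*

Under approximate privacy the known guarantee does not depend on smoothness. Hall *et al.* 2013 [5] add a Gaussian process scaled by $O(1/(\lambda m\epsilon))$ for every Lipschitz loss. Under pure privacy, Rubinstein *et al.* 2012 [6] use random features, Aldà and Rubinstein 2017 [7] use Bernstein polynomials, and Lin and Reimherr 2024 [8] add a Laplace process to a summary regularized in a stronger norm. The lower bounds in [6] concern the hinge loss but do not compare it with smooth losses. We know of no earlier result relating Err to the smoothness of $L$.

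We answer the question with a number $r$ that measures how abruptly the slope of the loss changes. For covering exponent $1<p<2$ we prove

$$\mathrm{Err}\le \frac{C}{\lambda m\epsilon}\min\{r,(m\epsilon)^{1/(1+p)}\}^{p-1}.$$

We also prove a matching lower bound, for each loss separately, on every partially linear kernel with that exponent. The main step is a construction showing that a rough loss lets the *unchanged* sample points steer the effect of the changed one.

## 2 Perturbation analysis for ERM algorithms

Let $X$ be a compact metric space, $K$ a Mercer kernel, and $\kappa=\sup_x\sqrt{K(x,x)}$. Denote by $B$ the unit ball of $\mathcal H_K$ and by $T$ the closed convex hull of $\{\pm K_x:x\in X\}$. Then $\|f\|_\infty=\sup_{v\in T}\langle f,v\rangle$. Norms without a subscript are Hilbert norms.

Let $\varphi:\mathbb R\to[0,\infty)$ be convex and 1-Lipschitz, with a Lipschitz derivative outside some bounded interval. We consider two kinds of loss.

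- *Classification:* $Y=\{\pm1\}$, $L(t,y)=\varphi(yt)$, and $\varphi'(0)$ exists and is negative.
- *Regression:* $Y=[-1,1]$, $L(t,y)=\varphi(y-t)$, and $0$ is the only minimizer of $\varphi$.

Constants never depend on $m,\lambda,\epsilon$. Write $\partial L$ for the subdifferential in the first variable. Then $f=f_{\mathbf z}$ if and only if

$$2\lambda mf+\sum_{i=1}^m a_iK_{x_i}=0\quad\text{for some }a_i\in\partial L(f(x_i),y_i).\tag{2}$$

With $B_0=\max_yL(0,y)$, condition (2) and comparison with $f=0$ give

$$f_{\mathbf z}\in\tfrac1{2\lambda}T,\qquad\|f_{\mathbf z}\|\le\sqrt{B_0/\lambda}.\tag{3}$$

**Definition 2** For $s\ge0$ let

$$\omega(s)=\sup\{|a-a'|:a\in\partial\varphi(t),\ a'\in\partial\varphi(t'),\ (a-a')(t-t')\le s\},$$

and let $\omega_I$ be the same supremum with $t,t'$ restricted to an interval $I$. Put

$$r=1+m\,\omega\Big(\frac1{\lambda m^2}\Big),\qquad\Delta=\frac{1+\kappa}{\lambda m}.$$

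**Lemma 1** *For $s'\ge0$ and $s>0$ we have $\omega(s')\le(1+\sqrt{s'/s})\,\omega(s)$. The same holds for $\omega_I$.*

*Proof* Take a pair admissible for $\omega(s')$ with $a<a'$, and let $k=1+\lfloor\sqrt{s'/s}\rfloor$. The slopes $a+j(a'-a)/k$ are subgradients at points $t=t_0\le\dots\le t_k=t'$. Some gap is at most $(t'-t)/k$, and the product for that pair is at most $s'/k^2\le s$. Hence $(a'-a)/k\le\omega(s)$. □

The first inclusion in the next theorem is the classical bound [3, 4]. The second depends on the loss.

**Theorem 1** *If $\mathbf z,\bar{\mathbf z}$ differ in one point, then $f_{\bar{\mathbf z}}-f_{\mathbf z}$ lies in both $\Delta B$ and $r\Delta T$.*

*Proof* Suppose the last points differ, and put $\delta=f_{\bar{\mathbf z}}-f_{\mathbf z}$. By (2),

$$-2\lambda m\delta=\sum_{i<m}(\bar a_i-a_i)K_{x_i}+\bar a_mK_{\bar x_m}-a_mK_{x_m}.\tag{4}$$

Convexity gives $s_i:=(\bar a_i-a_i)\delta(x_i)\ge0$ for $i<m$. Taking the inner product of (4) with $\delta$ yields

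$$2\lambda m\|\delta\|^2+\sum_{i<m}s_i\le2\kappa\|\delta\|.$$

Thus $\|\delta\|\le\kappa/(\lambda m)$ and $\sum s_i\le\kappa^2/(2\lambda m)$. With $s=1/(\lambda m^2)$, Lemma 1 and the Cauchy–Schwarz inequality give

$$\sum_{i<m}|\bar a_i-a_i|\le\omega(s)\sum_{i<m}\big(1+\sqrt{s_i/s}\big)\le(1+\kappa)m\,\omega(s).$$

Substituting in (4) proves the second inclusion. □

For the converse, call $K$ *partially linear* if $X=[-1,1]^2\times X_0$ and

$$K((u,x),(u',x'))=u\cdot u'+K^0(x,x'),$$

where $K^0$ is any Mercer kernel with $K^0(x,x)\le1$. Then $\mathcal H_K=\mathbb R^2\oplus\mathcal H_{K^0}$, and $(w_1,w_2,g)$ denotes the function $w\cdot u+g(x)$. Write $f\sim\bar f$ if $f$ and $\bar f$ solve (1) for two samples differing in one point.

**Theorem 2** *There are $c_0,c_1,\lambda_0\in(0,1)$, depending only on the loss, with the following property. Let $K$ be partially linear, $\lambda\le\lambda_0$, $\lambda m^2\ge1$ and $k=\lfloor c_0m\rfloor\ge1$. Put $R=c_0/\sqrt\lambda$ and $F(g)=(\sqrt{R^2-\|g\|^2},0,g)$. For arbitrary $x_i^\pm\in X_0$ let*

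$$h=\frac1k\sum_{i=1}^k\big(K^0_{x_i^+}-K^0_{x_i^-}\big).\tag{5}$$

*If $\xi>0$ and an integer $N\ge1$ satisfy*

$$\xi\le c_1,\qquad\xi\|h\|\le c_1\sqrt\lambda,\qquad\frac\xi N\le\frac{c_1r}m,\qquad\frac{\xi\|h\|}N\le\frac{c_1}m,\tag{6}$$

*then $F(0)$ and $F(\xi h/\lambda)$ are joined by a chain of $2N$ relations $\sim$.*

The four conditions in (6) correspond to the two bounds in (3) and the two in Theorem 1.

*Proof* We first prescribe predictions and slopes, and then choose the linear coordinates to realize them. There are four steps.

(1) *Available slopes.* Choose $M\ge2$ so that $\varphi$ is not affine on $I=[-M,M]$ and has a Lipschitz derivative on each half-line $\pm t\ge M-1$. Call $(t,a,y)$ admissible if $t\in I$ and $a\in\partial L(t,y)$. There is $c\in(0,1]$ such that every number in $[-c,c]$ can be written

- (P1) as $a_1+a_2$ for two admissible triples;
- (P2) as $a_1t_1+a_2t_2$ for two admissible triples with $a_1+a_2=0$.

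In classification, $a\in\partial\varphi(t)$ gives the triples $(t,a,1)$ and $(-t,-a,-1)$. Then (P1) holds because $\partial\varphi(I)$ is a nondegenerate interval. Property (P2) holds because the graph of $\partial\varphi$ over $I$ is connected and $2at$ takes both signs on it.

In regression, choose $c$ with $[-c,c]\subset\partial\varphi([-\frac12,\frac12])$. This gives (P1). For (P2), fix residuals in $[-\frac12,\frac12]$ with slopes $\pm c$ and vary the two labels.

By (P1), some admissible $(t_*,a_*,y_*)$ has $|a_*|\ge c/2$. Also, every number in $[-2,2]$ is a sum of exactly $2\ell$ admissible slopes, where $\ell=\lceil2/c\rceil$.

Below, $c_0$ is sufficiently small in terms of the loss, $\lambda_0=(c_0/4M)^2$, and $c_1$ is sufficiently small in terms of $c_0$ and the loss. Put $\gamma=c_0^2/(\lambda m)$. Then $M\le R/4$ and $\gamma\le R/8$.

(2) *A rapid change of slope.* Let $s_0=c_0^4/(\lambda m^2)=\lambda\gamma^2\le1$. Lemma 1 gives $\omega_I(s_0)\ge\omega_I(1)\sqrt{s_0}/2>0$. Choose admissible triples $(t,a,y)$ and $(t',a',y)$ with

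$$\mu_0:=a-a'\ge\omega_I(s_0)/2,\qquad(a-a')(t-t')\le s_0.$$

Then $|t-t'|\le4\gamma\sqrt\lambda/\omega_I(1)\le\gamma/2$.

Cutting a pair at the endpoints of $I$ shows that $\omega(s_0)\le\omega_I(s_0)+C\sqrt{s_0}\le C'\mu_0$. Together with Lemma 1 and $m\sqrt{s_0}\ge c_0^2$, this gives $r\le C''m\mu_0$, where $C''$ depends only on $c_0$ and the loss.

Set $\psi=\xi h/(\lambda N)$ and $\mu=2m\xi/(kN)$. By (6),

$$\mu\le\mu_0,\qquad N\mu\le1,\qquad\|\psi\|\le\gamma/4,\qquad N\|\psi\|\le R/4.$$

Move $(t',a')$ along the subdifferential graph toward $(t,a)$ until $a-a'=\mu$. The bounds on $|t-t'|$ and on $(a-a')(t-t')$ persist.

Let $F'(g)=(\sqrt{R^2-\gamma^2-\|g\|^2},\gamma,g)$. We show that $f:=F(g)\sim\bar f:=F'(\bar g)$ whenever $g=j\psi$ and $\bar g\in\{g,g+\psi\}$ both belong to $\{0,\psi,\dots,N\psi\}$. The required chain is then

$$F(0)\sim F'(\psi)\sim F(\psi)\sim\dots\sim F(N\psi).$$

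(3) *Predictions and slopes.* We list $m$ records. Record $\nu$ has a location $x_\nu\in X_0$, an old admissible triple $(t_\nu,a_\nu,y_\nu)$ and a new one $(\bar t_\nu,\bar a_\nu,y_\nu)$. It is *fixed* if the two agree.

At each $x_i^+$ place a record with old triple $(t,a,y)$, and at each $x_i^-$ one with old triple $(t',a',y)$. If $\bar g=g+\psi$, the two kinds exchange triples. Otherwise they are fixed. At $x_1^+$ place a fixed *special* record with triple $(t_*,a_*,y_*)$. If $m$ is even, also place there an ordinary copy of it.

Accompany each of these records by $2\ell$ fixed records at the same location. Choose their slopes so that the old slopes of the group sum to $-j\mu$ for the first kind, to $j\mu$ for the second kind, and to $0$ for the special record and its copy. So far we have used $m'\le12\ell c_0m\le m/2$ records, and $m-m'$ is even.

Fill the remaining places with fixed pairs from (P2), located at $x_1^+$. There are at least $m/4$ such pairs, and $2\lambda mR^2+m'M\le cm/4$. We can therefore arrange $\sum a_\nu t_\nu=-2\lambda mR^2$. Exchanging triples leaves this sum unchanged. Hence

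$$\sum a_\nu K^0_{x_\nu}=-2\lambda mg,\qquad\sum\bar a_\nu K^0_{x_\nu}=-2\lambda m\bar g,\qquad\sum a_\nu t_\nu=\sum\bar a_\nu\bar t_\nu=-2\lambda mR^2.\tag{7}$$

(4) *Linear coordinates.* Let $\delta=\bar f-f$, and let $w,\bar w$ be the first coordinates of $f,\bar f$. We have $w,\bar w\ge3R/4$ and $|\bar w^2-w^2|\le R\gamma/4$. So $|\bar w-w|\le\gamma/6$ and $\|\delta\|^2\le2\gamma^2$.

For any $x\in X_0$, $|\tau|\le M+\gamma$ and $|d|\le\gamma/2$, the equations $f(u,x)=\tau$ and $\delta(u,x)=d$ have the solution

$$u_1=\frac{\tau-g(x)}w,\qquad u_2=\frac{d-(\bar g-g)(x)-(\bar w-w)u_1}\gamma,$$

which lies in $[-1,1]^2$. For each record other than the special one, take $(\tau,d)=(t_\nu,\bar t_\nu-t_\nu)$ and put the resulting labeled point in both $\mathbf z$ and $\bar{\mathbf z}$.

Let $s_1=(a-a')(t-t')$ if triples were exchanged, and $s_1=0$ otherwise. Define

$$d_*=\frac{\lambda m\|\delta\|^2+ks_1}{a_*},\qquad\text{so that}\qquad|d_*|\le\frac{6c_0^2}c\gamma\le\frac\gamma2.$$

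For the special record take $(\tau,d)=(t_*,d_*)$ in $\mathbf z$ and $(\tau,d)=(t_*+d_*,-d_*)$ in $\bar{\mathbf z}$. Then $f$ has the old predictions on $\mathbf z$, and $\bar f$ has the new predictions on $\bar{\mathbf z}$.

Let $q$ be the left side of (2) for $f$, $\mathbf z$ and the old slopes. Let $\bar q$ be the one for $\bar f$, $\bar{\mathbf z}$ and the new slopes. By (7), both have zero component in $\mathcal H_{K^0}$, and $\langle q,f\rangle=\langle\bar q,\bar f\rangle=0$. Since $\|f\|=\|\bar f\|$, we have $\langle\bar f,\delta\rangle=-\langle f,\delta\rangle=\|\delta\|^2/2$. Therefore

$$\langle q,\delta\rangle=-\lambda m\|\delta\|^2-ks_1+a_*d_*=0,\qquad\langle\bar q,\delta\rangle=\lambda m\|\delta\|^2+ks_1-a_*d_*=0.$$

Both vectors are thus orthogonal to $f$ and $\delta$, whose linear parts span $\mathbb R^2$. So $q=\bar q=0$, which means $f=f_{\mathbf z}$ and $\bar f=f_{\bar{\mathbf z}}$. □

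## 3 Differentially private learning algorithms

Let $\mathcal N(B,\eta)$ be the covering number of $B$ in the uniform norm. From now on assume the capacity condition

$$\log\mathcal N(B,\eta)\le c_p\eta^{-p}\quad(\eta>0)\tag{8}$$

for some $0<p<2$, and write $\theta=1/p$.

We use the duality theorem of Artstein *et al.* 2004 [9]. It gives universal $\alpha_1,\alpha_2>0$ such that, for every finite-dimensional symmetric convex body $U$ with polar $U^\circ$ and the Euclidean unit ball $E$,

$$N(E,\alpha_1^{-1}U^\circ)^{1/\alpha_2}\le N(U,E)\le N(E,\alpha_1U^\circ)^{\alpha_2}.$$

Here $N(U,E)$ is the number of translates of $E$ needed to cover $U$.

Apply this to multiples of $PT$, where $P$ is the orthogonal projection onto the span of finitely many $K_x$. The polar of $PT$ is the uniform-norm unit ball of that span. By compactness, $\sup_x\|K_x-PK_x\|$ can be made arbitrarily small. Hence upper and lower bounds of order $\eta^{-p}$ on $\log\mathcal N(B,\eta)$ transfer to $T$ in the Hilbert norm. In particular, for every real $\nu\ge1$:

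$$\begin{gathered}B\text{ in the uniform norm, and }T\text{ in the Hilbert norm,}\\ \text{each contain a }C_1\nu^{-\theta}\text{-net of at most }e^\nu\text{ points.}\end{gathered}\tag{9}$$

For a symmetric set $S\subset\mathcal H_K$, call a random map *$(\epsilon,S)$-private* if its laws at $v$ and $\bar v$ are within a factor $e^\epsilon$ whenever $\bar v-v\in S$.

Recall the exponential mechanism of McSherry and Talwar 2007 [10]. Given at most $e^\nu$ scores, each 1-Lipschitz in $v$, it selects one with probability proportional to $\exp(-\epsilon\cdot\text{score}/2\Delta)$. This is $(\epsilon,\Delta B)$-private. The selected score exceeds the minimum by more than $2\Delta(\nu+x)/\epsilon$ with probability at most $e^{-x}$.

Our first algorithm turns a crude Hilbert-norm estimate into a more accurate uniform one. Working scale by scale is familiar from Hardt and Talwar 2010 [11] and Błasiok *et al.* 2019 [12]. Here we subtract projections onto convex cells, which keeps the sensitivity from growing.

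**Lemma 2** *Let $n,A\ge1$, $J=\lceil\log_2n\rceil$ and $\Gamma=\sum_{j=0}^J2^{j(1-\theta)/2}$. There is an $(\epsilon,\Delta B)$-private map $Q$ such that, for all $v\in\mathcal H_K$,*

$$\mathbb E\|Q(v)-v\|_\infty\le CA\Gamma^2\Delta/\epsilon+\kappa\big(\|v\|-An\Delta/\epsilon\big)_+.$$

*If $p>1$, then $\Gamma^2\le Cn^{1-\theta}$, and $\|Q(v)\|_\infty\le CAn\Delta/\epsilon$ always.*

*Proof* For $0\le j\le J$ put

$$\epsilon_j=\frac{\epsilon\,2^{j(1-\theta)/2}}\Gamma,\qquad R_j=\frac{4\cdot2^j\Delta}{\epsilon_j},\qquad\eta_j=C_1R_{j+1}2^{-j\theta},$$

where $R_{J+1}=AR_J\ge An\Delta/\epsilon$. By (9), $R_{j+1}B$ is covered by at most $\exp(2^j)$ closed convex cells $\{h\in\mathcal H_K:\|h-g\|_\infty\le\eta_j\}$ with centers $g\in R_{j+1}B$.

Start from $v_{J+1}=v$. For $j=J,\dots,0$, select a cell by the exponential mechanism with budget $\epsilon_j$, the score being its Hilbert distance from $v_{j+1}$. Let $g_j$ be its center and $\Pi_j$ the Hilbert projection onto it, and set $v_j=v_{j+1}-\Pi_jv_{j+1}$. Output $Q(v)=\sum_jg_j$.

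Each map $\mathrm{Id}-\Pi_j$ is nonexpansive. Given the earlier selections, every score is therefore 1-Lipschitz in $v$. Since $\sum\epsilon_j=\epsilon$, composition gives privacy.

From $v-Q(v)=v_0+\sum_j(\Pi_jv_{j+1}-g_j)$ we get

$$\|v-Q(v)\|_\infty\le\kappa\|v_0\|+\sum_j\eta_j\le\kappa\|v_0\|+CA\Gamma^2\Delta/\epsilon.$$

Let $o_j=(\|v_j\|-R_j)_+$. At step $j$ the minimum score is at most $o_{j+1}$, and the selected score is $\|v_j\|$. Integrating the tail bound gives

$$\mathbb Eo_j\le\mathbb Eo_{j+1}+(2\Delta/\epsilon_j)\exp(-2^j).$$

Summing, and using $R_0=4\Gamma\Delta/\epsilon$, we obtain $\mathbb E\|v_0\|\le o_{J+1}+C\Gamma\Delta/\epsilon$. This proves the error bound. The last two claims follow by summing geometric series, since $\|Q(v)\|\le\sum_jR_{j+1}$. □

The second algorithm uses the inclusion in $r\Delta T$. Its noise density is a distance-penalized envelope of Gaussians. The envelope idea is due to Borgs *et al.* 2018 [13] and Fitzsimons 2026 [14], and the grouping of distances in blocks of length $1/\epsilon$ is from [14].

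For a standard Gaussian vector $G$ and a compact set $W$, let $w(W)=\mathbb E\sup_{v\in W}\langle G,v\rangle$. We need the inequality of McMullen and Vitale [15]:

$$\mathbb E\exp\sup_{v\in W}\big(\langle G,v\rangle-\|v\|^2/2\big)\le e^{w(W)}.\tag{10}$$

**Lemma 3** *Let $n\ge1$, $U=T\cap n^{-\theta}B$ and $|b|_n=\sup_{v\in U}\langle b,v\rangle$. For every orthogonal projection $P$ of finite rank, there is a random vector $b$ in its range such that $f\mapsto Pf+b$ is $(\epsilon,n^\theta\Delta U)$-private and*

$$\mathbb E\big[|b|_n\mathbf 1\{|b|_n>\eta\}\big]\le5\eta e^{-n},\qquad\eta=C_3n^{1-\theta}\Delta/\epsilon.$$

*The constant $C_3$ does not depend on $P$ or $n$.*

*Proof* The set $W=n^{\theta+1/2}PU$ has radius at most $\sqrt n$. Dudley's entropy integral [16] gives

$$w(W)\le Cn^{\theta+1/2}\int_0^{n^{-\theta}}x^{-p/2}\,dx\le C_2n.$$

Put $S=n^\theta\Delta PU$ and $\sigma=2(C_2+1)\sqrt n\,\Delta/\epsilon$. On the range of $P$, give $b$ a density proportional to

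$$q(b)=\sup_{k\in\mathbb N_0,\ u\in kS}\exp\big(-\epsilon k-\|b-u\|^2/2\sigma^2\big).$$

As $S$ is convex and symmetric, a shift by an element of $S$ changes $q$ by a factor of at most $e^\epsilon$. This gives privacy once $q$ is shown to be integrable.

For $i\ge1$ let $W_i=\frac i{\epsilon\sigma}S=\frac i{2(C_2+1)n}W$. Grouping the $k$ with $i-1\le\epsilon k<i$ gives

$$1\le e^{\|g\|^2/2}q(\sigma g)\le\sum_{i\ge1}e^{1-i}\exp\sup_{u\in W_i}\big(\langle g,u\rangle-\|u\|^2/2\big).$$

For $v\in W$ and $u\in W_i$,

$$\langle g,v\rangle+\langle g,u\rangle-\frac{\|u\|^2}2\le\langle g,u+v\rangle-\frac{\|u+v\|^2}2+\frac i{2(C_2+1)}+\frac n2.$$

Now apply (10) to $W+W_i$. It follows that $q$ is integrable, and that the nonnegative variable $\zeta=\sup_{v\in W}\langle b/\sigma,v\rangle$ satisfies

$$\mathbb Ee^\zeta\le e^{(C_2+1/2)n}\sum_{i\ge1}e^{1-i/2}\le5e^{(C_2+1/2)n}.$$

With $\zeta_0=(C_2+2)n$ we get $\mathbb E[\zeta\mathbf 1\{\zeta>\zeta_0\}]\le\zeta_0e^{-\zeta_0}\mathbb Ee^\zeta\le5\zeta_0e^{-n}$. Since $\zeta=n^{\theta+1/2}|b|_n/\sigma$, the lemma follows. □

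## 4 Error analysis

Throughout this section assume

$$0<\epsilon<1,\qquad0<\lambda\le1,\qquad\lambda^{(1+p)/2}m\epsilon\ge1,\tag{11}$$

and define

$$\Phi=\frac1{\lambda m\epsilon}\times\begin{cases}1,&0<p<1,\\ \min\{r,(m\epsilon)^{1/(1+p)}\}^{p-1},&1<p<2.\end{cases}$$

### 4.1 Upper bound for the perturbation error

**Theorem 3** *If (8) holds with $p\ne1$, then $\mathrm{Err}\le C\Phi$.*

*Proof* Write $f=f_{\mathbf z}$. For $p<1$, release $Q(f)$ from Lemma 2 with $A=1$ and with $n$ so large that $n\Delta/\epsilon\ge\sqrt{B_0/\lambda}$. Here $\Gamma$ is bounded independently of $n$, so (3) and Theorem 1 give the claim.

For $p>1$ let $n=\min\{r,(m\epsilon)^{1/(1+p)}\}^p$. We must achieve error $Cn^{1-\theta}\Delta/\epsilon$. We use two stages with budget $\epsilon$ each. Halving both budgets, with $n$ unchanged, affects only the constants.

*Case 1: $n^{1+\theta}=m\epsilon$.* By (3) and (9), the possible solutions have a Hilbert-norm net of at most $e^n$ points and radius $C_1n^{-\theta}/(2\lambda)\le C_1n\Delta/\epsilon$. Select $\tilde f$ from it by the exponential mechanism with score $\|f-\tilde f\|$. For $A=C_1+2$,

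$$\mathbb E\big(\|f-\tilde f\|-An\Delta/\epsilon\big)_+\le2\Delta/\epsilon.$$

Release $\tilde f+Q(f-\tilde f)$. Theorem 1 and composition give privacy, and Lemma 2 gives the error bound.

*Case 2: $n^\theta=r$.* Take $\eta$ from Lemma 3. By (3) we can choose a finite-rank $P$ with $\|f_{\mathbf z}-Pf_{\mathbf z}\|_\infty\le\eta$ for all $\mathbf z$. Let $\tilde f=Pf+b$. This is private by Theorem 1, because $n^\theta\Delta U=\Delta B\cap r\Delta T$.

Let $\Pi$ be the Hilbert projection onto $\{h:\|h\|_\infty\le2\eta\}$, and put $v=(f-\tilde f)-\Pi(f-\tilde f)$. Release $\tilde f+Q(v)$ with $A=\max\{1,C_3\}$. Given $\tilde f$, the vector $v$ is nonexpansive in $f$, so the second stage is private too.

The polar of $U$ is the closed convex hull of $\{h:\|h\|_\infty\le1\}\cup n^\theta B$. If $|b|_n\le\eta$, then $b$ is within Hilbert distance $n^\theta\eta$ of $\{h:\|h\|_\infty\le\eta\}$. Thus $\|v\|\le n^\theta\eta\le An\Delta/\epsilon$. By Lemma 2, the conditional expected error is at most $2\eta+Cn^{1-\theta}\Delta/\epsilon$.

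If $|b|_n>\eta$, use $K_x\in(1+\kappa)n^\theta U$ and the last claim of Lemma 2. The error is then at most

$$\eta+\|b\|_\infty+\|Q(v)\|_\infty\le Cn^\theta|b|_n.$$

By Lemma 3, this event contributes at most $Cn^\theta e^{-n}\eta\le C\eta$. □

### 4.2 Lower bound for the perturbation error

**Theorem 4** *Let $K$ be partially linear. Suppose the unit ball $B^0$ of $\mathcal H_{K^0}$ satisfies $\log\mathcal N(B^0,\eta)\asymp\eta^{-p}$ as $\eta\to0$, where $0<p<2$ and $p\neq1$. There is $m_0$ such that, for all $\lambda\le\lambda_0$, $m\ge m_0$ and $\epsilon$ satisfying (11),*

$$\mathrm{Err}\asymp\Phi.$$

*Proof* Adding two linear coordinates preserves (8), so Theorem 3 gives the upper bound.

Let $\mathcal M$ define a private output perturbation with worst-case expected error $E$. If $f\sim\bar f$, the laws of $\mathcal M(f)$ and $\mathcal M(\bar f)$ are within a factor $e^\epsilon$. Consequently, under the conditions of Theorem 2,

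$$\text{the laws of }\mathcal M(F(0))\text{ and }\mathcal M(F(\xi h/\lambda))\text{ are within a factor }e^{2N\epsilon}.\tag{12}$$

This is where we use that $\mathcal M$ sees only the solution, since consecutive links of the chain come from unrelated samples.

For $p<1$, take any nonzero $h=K^0_x-K^0_{x'}$, with $N=\lceil1/\epsilon\rceil$ and $\xi=c_1/(2m\epsilon)$. Then (6) follows from (11). The triangle inequality and (12) give $\xi\|h\|_\infty/\lambda\le(1+e^4)E$, as required.

Now let $p>1$ and $n=\min\{r,(m\epsilon)^{1/(1+p)}\}^p$. By (11),

$$n^\theta\le r,\qquad n^{1+\theta}\le m\epsilon,\qquad1\le n\le\sqrt\lambda\,m\epsilon.\tag{13}$$

Let $\mathcal P$ be the convex hull of the $K_x^0$. Their absolutely convex hull is $\bigcup_{0\le s\le1}(s\mathcal P-(1-s)\mathcal P)$. Thus an $\eta$-net of $\mathcal P$ with $N_0$ points gives a $4\eta$-net of that hull with at most $N_0^2(1+1/\eta)$ points. By duality, the logarithmic covering numbers of $\mathcal P$ in the Hilbert norm have order $\eta^{-p}$.

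Hence, for a small constant $c_2$, the set $\mathcal P$ contains at least $e^{6n}$ points at mutual distances at least $4c_2n^{-\theta}$. It is also covered by at most $e^n$ balls of radius $Cn^{-\theta}$. One ball contains at least $e^{5n}$ of these points.

Each of them is within $k^{-1/2}$ of an average of $k$ kernel functions, by Maurey's argument: the average of $k$ independent draws has variance at most $1/k$. Since $n^\theta\le m^{1/(1+p)}$ and $p>1$, we have $k^{-1/2}\le c_2n^{-\theta}$ for $m\ge m_0$.

Replace the points by these averages, and subtract one average from all of them. We obtain at least $e^{5n}$ functions $h_j$ of the form (5), with $\|h_j\|\le Cn^{-\theta}$. Moreover $h_j-h_l\in\mathcal P-\mathcal P$, so for $j\ne l$,

$$2\|h_j-h_l\|_\infty\ge\|h_j-h_l\|^2\ge4c_2^2n^{-2\theta}.$$

Take $N=\lceil n/\epsilon\rceil$ and $\xi=c_3n^{1+\theta}/(m\epsilon)$. For small $c_3$, (13) implies (6) for every $h_j$. Evaluating at $u=0$ shows that the solutions $F(\xi h_j/\lambda)$ are at mutual uniform distances at least

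$$\alpha=\frac{2c_2^2\xi n^{-2\theta}}\lambda=2c_2^2c_3\,\Phi.$$

We finish with the packing argument of [11]. Suppose $E\le\alpha/4$. By Markov's inequality, $\mathcal M$ sends each of these solutions into the open ball of radius $\alpha/2$ around it with probability at least $1/2$. The balls are disjoint. By (12) and $2N\epsilon\le4n$, each has probability at least $e^{-4n}/2$ under $\mathcal M(F(0))$. This gives $1\ge e^n/2$, a contradiction. □

**Remark 1** Some structure beyond capacity is needed in Theorem 4. For a diagonal kernel, (1) separates over the points of $X$, so $f_{\bar{\mathbf z}}-f_{\mathbf z}\in\Delta T$ for every loss. The proof of Theorem 3 then applies with $r=1$.

### 4.3 Total error bound

Let the sample be drawn independently from a distribution $\rho$. Let $\mathcal E(f)=\int L(f(x),y)\,d\rho$, with infimum $\mathcal E^*$ over measurable functions. As in [3], assume for some $0<\beta<1$ that

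$$D(\lambda)=\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|^2\}\le c_\beta\lambda^\beta.$$

**Proposition 1** *The algorithm of Theorem 3 satisfies $\mathbb E\,\mathcal E(\mathcal M(f_{\mathbf z}))-\mathcal E^*\le c_\beta\lambda^\beta+C\Phi$.*

*Proof* By minimality, the expected empirical risk of $f_{\mathbf z}$ is at most $\mathcal E^*+D(\lambda)$. Exchanging a sample point with an independent copy, as in [4], bounds the expected generalization gap by $\kappa\Delta\le C\Phi$. Since the loss is 1-Lipschitz, the perturbation adds at most $C\Phi$. □

For $p<1$, the parameters $\lambda=m^{-1/(2\beta+1)}$ and $\epsilon=(\lambda m)^{-1/2}$ give the rate $m^{-\beta/(2\beta+1)}$ stated in [3], now with the whole function protected.

## 5 Applications

Let the hypotheses of Theorem 4 hold with $1<p<2$. An example is the Laplace kernel $K^0(x,x')=e^{-|x-x'|}$ on $[0,1]^d$ with $d\ge2$. Its Hilbert space is the Sobolev space of order $(d+1)/2$, for which $\log\mathcal N(B^0,\eta)\asymp\eta^{-2d/(d+1)}$ [17].

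### 5.1 Logistic regression and other smooth losses

If $\varphi'$ is $H$-Lipschitz, then $\omega(s)\le\sqrt{Hs}$. Lemma 1 gives a lower bound of the same order for $s\le1$. Thus $r\asymp\lambda^{-1/2}$ and

$$\mathrm{Err}\asymp\frac1{\lambda^{(1+p)/2}m\epsilon}.\tag{14}$$

This covers the logistic and Huber losses. No rougher loss attains this rate.

**Corollary 1** *Fix $\lambda\le\lambda_0$ and $\epsilon$. If $\varphi$ has a Lipschitz derivative, then $\mathrm{Err}=O(1/m)$. Otherwise $m\,\mathrm{Err}\to\infty$.*

*Proof* The first claim is (14). Suppose $m\,\mathrm{Err}$ is bounded along a subsequence. By Theorem 4 so is $r$, and hence $\omega(s)\le C\sqrt s$ along a sequence $s\to0$. Passing to the limit in Lemma 1 gives $\omega(s')\le C\sqrt{s'}$ for all $s'\ge0$. Therefore $(a-a')^2\le C^2(a-a')(t-t')$ for all pairs of subgradients, so $\varphi'$ exists and is $C^2$-Lipschitz. □

### 5.2 SVM and quantile regression

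For the hinge and pinball losses, $\omega\equiv1$ and $r=m+1$. Theorem 4 gives

$$\mathrm{Err}\asymp\Big(\frac1{\lambda^{(1+p)/2}m\epsilon}\Big)^{2/(1+p)}.$$

This is the error (14) raised to the power $2/(1+p)<1$. In the Laplace example the power is $(2d+2)/(3d+1)$, which equals $6/7$ for $d=2$ and decreases to $2/3$.

Differentiability alone need not improve this rate. Consider the regression loss with $\varphi'(t)=\operatorname{sgn}(t)\min\{|t|^q,1\}$, where $0<q\le1$. Here $\omega(s)\asymp s^{q/(1+q)}$ for $s\le1$. For fixed $\lambda$ and $\epsilon$,

$$\mathrm{Err}\asymp m^{-1+(p-1)\min\left\{\frac{1-q}{1+q},\ \frac1{1+p}\right\}}.$$

For $q\le p/(p+2)$, this continuously differentiable loss has the same rate as the hinge loss.

## 6 Results and conclusions

Whether output perturbation extends to non-differentiable losses at no cost depends on the capacity of the kernel. For $p<1$ it does, and the error $O(1/(\lambda m\epsilon))$ suggested by [3] is attainable for every loss considered here. For $1<p<2$ it does not in general. The optimal worst-case error is governed by the slope modulus $\omega$, and the rate $1/m$ requires a Lipschitz derivative.

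The lower bound applies to every randomization of the solution, additive or not, but it does not cover algorithms that consult the sample again. At $p=1$, Lemma 2 and the two-point argument determine Err only up to a squared logarithm. We do not claim that the algorithms are computationally efficient, or that the excess risk bound of Proposition 1 is optimal.
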